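# Pricing Attention via Dual Certificates: A Quadratic Lower Bound for Stable Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention compares every pair of $s$ tokens, and many cheaper token mixers have been proposed to replace it. The evidence against a general replacement has either assumed a hardness conjecture or concerned a particular architecture. We prove an unconditional lower bound for all *stable* networks, whose neurons tolerate small independent noise and have bounded sensitivity to the input. Such a network needs $s^{2-o(1)}$ neurons to approximate one softmax head on Gaussian tokens, at a suitable temperature, to any fixed nontrivial relative error. Depth is unrestricted, dense linear maps are free, and an oracle may choose which values each query reads. At fixed temperature we determine the optimal size, up to logarithmic factors, at every error level outside a discrete set. It is always attained by either linear attention or direct evaluation.

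## 1. Introduction

MLP-Mixers (Tolstikhin et al., 2021), Fourier Neural Operators (FNO; Li et al., 2021), linear attention (Katharopoulos et al., 2020) and sparse attention (Kitaev et al., 2020) have all been used as economical substitutes for self-attention. Sahiner et al. (2022) compared attention with the first two through convex duality. Their analysis concerns one block with linear or ReLU activation. It leaves open the treatment of softmax and of depth, and with them the underlying question: can a deep stack of cheap mixers do what softmax attention does at lower cost?

We show that for stable networks the answer is no. The proof is a duality argument. We construct a test function that correlates well with attention, and bound the share of this correlation that one neuron can supply, wherever it sits in the network.

Our contributions are the following:

- We prove that a softmax head with $c$ value channels requires $c\,s^{2-o(1)}$ neurons. The bound holds on Gaussian inputs, at constant error and at any depth, and uses no complexity assumption.
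- We deduce that a stable MLP-Mixer or FNO needs depth times width at least $c\,s^{1-o(1)}$. Adding content-based selection does not help.
- For head dimension $d$ and fixed temperature, we show that the optimal size is $sc\min\{s,d^t\}$ up to logarithmic factors, where $t$ is a Poisson quantile determined by the error.

### 1.1. Related Work

**Conditional hardness.** Under the Strong Exponential Time Hypothesis, attention needs nearly quadratic time in the worst case (Keles et al., 2023; Alman & Song, 2023), even for weak approximation (Haverbeck et al., 2026). Alman & Yu (2025) draw consequences for subquadratic architectures. Saha et al. (2026) treat many heads and layers, and also bound exact arithmetic circuits at large embedding dimension. The conditional results cover all algorithms. Ours covers stable ones, and in return is unconditional and average-case.

**Unconditional bounds.** These are known for recurrent models and gated convolutions (Arora et al., 2024), for kernel and sparse attention (Sanford et al., 2024; Ding, 2026), and for low-rank heads (Amsel et al., 2024). Kane & Williams (2019) prove nearly quadratic bounds for the related Orthogonal Vectors problem in formulas and branching programs. We know of no earlier unconditional, nearly quadratic bound for approximating attention that allows both dense mixing and unlimited depth.

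**Stability and complexity.** Restrictions on coefficients or conditioning yield bounds of order $s\log s$ for the Fourier transform (Morgenstern, 1973; Ailon, 2015). They also obstruct fast matrix multiplication (Miller, 1975; Dai & Lim, 2023). We carry this viewpoint to nonlinear networks, with noisy neurons in the spirit of Maass & Orponen (1998). The staircase in Theorem 4.2 resembles the one that Ghorbani et al. (2021) found for random features.

## 2. Preliminaries

Let $\mathbf Q,\mathbf K\in\mathbb R^{s\times d}$ and $\mathbf V\in\mathbb R^{s\times c}$ have independent standard Gaussian entries. They may be viewed as three blocks of columns of one token matrix. Write $\mathbf q_i,\mathbf k_j$ for the rows of $\mathbf Q,\mathbf K$. The target is the self-attention head

$$
\mathbf Y:=\sqrt s\,e^{-\lambda/2}\,\mathrm{softmax}\big(\sqrt{\lambda/d}\;\mathbf Q\mathbf K^\top\big)\mathbf V. \tag{1}
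$$

Here $\lambda$ is the variance of a logit, and $\lambda=1$ is the usual scaling. Throughout, $s\to\infty$, the constant $C_0$ is arbitrary, and

$$
\log^3 s\le d\le s,\qquad 0<\lambda\le C_0\log s/\log d. \tag{2}
$$

We write $\mathsf P$ for a Poisson variable with mean $\lambda$.

The keys are drawn first, and the whole network may depend on them. For random $s\times c$ matrices put

$$
\langle\mathbf A,\mathbf B\rangle_{\rm av}:=\frac1{sc}\,\mathbb E\operatorname{tr}(\mathbf A^\top\mathbf B),
$$

with the expectation over everything except $\mathbf K$. The *error* of an output $\mathbf f$ is $\|\mathbf f-\mathbf Y\|_{\rm av}$. The prefactor in (1) makes $\|\mathbf Y\|_{\rm av}=1+o(1)$ (Lemma A.2), so this is a relative error.

### 2.1. Stable Networks

A network is a sequence of neurons $h_1,\dots,h_M$. Neuron $a$ has a list of $N\le s^{C_0}$ fixed linear forms $L_{a,1},\dots,L_{a,N}$ in $(\mathbf V,h_1,\dots,h_{a-1})$. It also has an address $J_a(\mathbf Q)\in[N]$ and a bias $\beta_a(\mathbf Q)$, both arbitrary measurable functions. It computes

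$$
z_a:=L_{a,J_a}+\beta_a(\mathbf Q),\qquad h_a:=\sigma_a(z_a+\xi_a)+\zeta_a. \tag{3}
$$

The noises $\xi_a,\zeta_a$ are independent, with Laplace density $e^{-|x|}/2$. Each $\sigma_a$ is 2-Lipschitz, and its derivative has total variation at most 2. This includes the identity, ReLU, GELU, SiLU and tanh. The output $\mathbf f$ is a fixed linear function of $(\mathbf V,h_1,\dots,h_M)$ plus any function of $\mathbf Q$.

Ordinary networks have $N=1$ and affine biases. Only neurons are counted. Linear maps are exact and free, as is any computation on the queries and keys alone.

Let a superscript $(i)$ denote the value of a quantity after $\mathbf q_i$ is replaced by an independent copy, with all other inputs and all noise unchanged. The network has *sensitivity* $\kappa\ge1$ if, for all $a$ and $u$,

$$
\big\|\,\|\nabla_{\mathbf V}L_{a,u}\|_F\big\|_{L^{\log s}}\le\kappa, \tag{S1}
$$

$$
\sum_{i=1}^s\mathbb E\,|z_a-z_a^{(i)}|^r\le\kappa^r\quad\text{for }r=2,4, \tag{S2}
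$$

$$
\sum_{i=1}^s\Pr\big[J_a\ne J_a^{(i)}\big]\le\kappa^2. \tag{S3}
$$

Gradients are total derivatives through the earlier neurons. We call a family of networks *stable* if $\kappa=s^{o(1)}$. The conditions concern one neuron at a time, and impose no separate bound on fan-out or on the operator norm of a layer.

**Lemma 2.1.** *Suppose that $N=1$ and that each $z_a$ is $\Lambda$-Lipschitz in $(\mathbf Q,\mathbf V)$ for every value of the noise. Then the network has sensitivity $\max\{1,3\Lambda\}$.*

Unit noise is a choice of scale. Noise of scale $\tau$ reduces to it on replacing $\sigma(x)$ by $\sigma(\tau x)/\tau$, which replaces $\Lambda$ by $\Lambda/\tau$. Thus $\kappa$ measures a neuron's response to the input in units of its noise.

## 3. Quadratic Cost of Self-Attention

**Theorem 3.1.** *Fix $\eta>0$. Let the integer $t\ge1$ and the error $\varepsilon$ satisfy $\Pr[\mathsf P\ge t]\ge\varepsilon^2+\eta$. With probability $1-o(1)$ over $\mathbf K$, every network with $M$ neurons, sensitivity $\kappa$ and error at most $\varepsilon$ satisfies*

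$$
M\kappa^4\ \ge\ s^{-o(1)}\cdot sc\,\min\Big\{s,\binom dt\Big\}. \tag{4}
$$

*If $\lambda$ is bounded, the factor $s^{-o(1)}$ can be replaced by $(\log s)^{-O(1)}$.*

The bound becomes quadratic once $\binom dt$ reaches $s$.

**Corollary 3.2.** *Each of the following holds with probability $1-o(1)$ over $\mathbf K$.*

*(a) Fix any $\varepsilon<1$ and let $\lambda=\frac{8}{1-\varepsilon^2}\cdot\frac{\log s}{\log d}$. Then error at most $\varepsilon$ requires $M\kappa^4\ge c\,s^{2-o(1)}$.*

*(b) Let $\lambda=1$ and $d\ge s^\alpha$ for a fixed $\alpha>0$. There is $\varepsilon_\alpha>0$ such that error at most $\varepsilon_\alpha$ requires $M\kappa^4\ge c\,s^2/(\log s)^{O(1)}$.*

In (a), $d$ and $c$ may be polylogarithmic, so the bound is nearly quadratic in the total input length. In (b) with $c=d$, it matches the $O(s^2d)$ operations of the textbook algorithm up to logarithmic factors. Saving a factor $s^\delta$ forces sensitivity $s^{\delta/4-o(1)}$.

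The idea is as follows. About a fraction $\Pr[\mathsf P=r]$ of the energy of attention has degree $r$ in the query. Once $\binom dr\ge s$, that part of an attention row is almost uncorrelated with any vector chosen before the query is seen. Now run the network twice, with two independent choices of $\mathbf q_i$. The change in its Jacobian is a combination of neuron gradients from the second run, and these gradients have never seen the first query. Each is therefore of little use, and many neurons must react to $\mathbf q_i$. Bounded sensitivity prevents the same neurons from doing this for all $s$ queries.

Removing $\kappa$ from (4) would require a breakthrough in circuit complexity. A ReLU network of unrestricted sensitivity can extract bits and simulate a Boolean circuit gate by gate. A bound on $M$ alone would therefore give a nearly quadratic circuit lower bound for an explicit function (see Vardi et al., 2021). Appendix B removes the noise for smooth networks, and removes both noise and sensitivity for exact computation.

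## 4. Alternative Mixing Mechanisms

### 4.1. MLP-Mixer and Fourier Neural Operator

Token-mixing matrices, Fourier transforms, convolutions and skip connections are linear, so they are free in (3).

**Corollary 4.1.** *Take $\varepsilon$ and $\lambda$ as in Corollary 3.2(a). With probability $1-o(1)$ over $\mathbf K$, the following holds. Consider a ReLU or GELU MLP-Mixer or FNO with $L$ layers and at most $sw$ neurons per layer, run with noise of scale $\tau$. Suppose that its pre-activations are $\Lambda$-Lipschitz in the tokens for every value of the noise, with $\Lambda/\tau\le s^{o(1)}$. If its error is at most $\varepsilon$, then $Lw\ge c\,s^{1-o(1)}$.*

Only the product of depth and width enters, so making a narrow mixer deep does not avoid the quadratic cost.

### 4.2. Sparse Attention

The addresses in (3) model content-based selection. The forms $L_{a,u}$ may be individual values, block averages, or nonlinear summaries computed by earlier neurons. An address chosen from the keys and one query satisfies (S3) automatically, whether it comes from hashing, tree search or an exact ranking of all scores. Theorem 3.1 therefore covers stable combinations of such selection with dense mixing, even when the selection itself is free.

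### 4.3. Linear Attention

Linear attention replaces the exponential kernel by a short feature expansion. With polynomial features, this is the method of Alman & Song (2023). Our next result shows that no stable network improves polynomially on the better of this method and direct evaluation.

**Theorem 4.2.** *Fix $\lambda>0$, an integer $t\ge1$, and $\varepsilon$ with $\Pr[\mathsf P>t]<\varepsilon^2<\Pr[\mathsf P\ge t]$. With probability $1-o(1)$ over $\mathbf K$,*

$$
\frac{sc\min\{s,d^t\}}{(\log s)^{O(1)}}\ \le\ \inf_{\text{error}\,\le\,\varepsilon}M\kappa^4\ \le\ O\big(sc\min\{s,d^t\}\log s\big).
$$

*The upper bound is attained by a ReLU network with one hidden layer, $N=1$, $\kappa=O(1)$, and weights that depend on $\mathbf K$.*

For the standard scaling $\lambda=1$, this gives:

| Relative error $\varepsilon$ | Optimal size, up to logarithmic factors |
|---|---|
| 0.52 to 0.79 | $sc\,d$ |
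| 0.29 to 0.51 | $sc\min\{s,d^2\}$ |
| 0.14 to 0.28 | $sc\min\{s,d^3\}$ |

For example, when $d=\sqrt s$, relative error $1/2$ already has quadratic cost.

## 5. Conclusion

Within stable networks, the quadratic cost of softmax attention cannot be avoided by depth, dense linear mixing or oracle selection. At fixed temperature, the only polynomial saving is the one that linear attention already obtains.

The results are asymptotic, and the factor $\kappa^4$ makes them numerically weak at present sequence lengths. It remains open to improve that factor, and to allow addresses that depend discontinuously on the values.

## References

Ailon, N. Tighter Fourier transform lower bounds. ICALP, 2015.

Alman, J. and Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.

Alman, J. and Yu, H. Fundamental limitations on subquadratic alternatives to transformers. ICLR, 2025.

Amsel, N., Yehudai, G., and Bruna, J. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

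Arora, S., et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668, 2024.

Dai, Z. and Lim, L.-H. Numerical stability and tensor nuclear norm. *Numerische Mathematik*, 2023.

Ding, Y. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147, 2026.

Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

Haverbeck, L., et al. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Kane, D. and Williams, R. The Orthogonal Vectors conjecture for branching programs and formulas. ITCS, 2019.

Katharopoulos, A., et al. Transformers are RNNs. ICML, 2020.

Keles, F. D., Wijewardena, P. M., and Hegde, C. On the computational complexity of self-attention. ALT, 2023.

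Kitaev, N., Kaiser, Ł., and Levskaya, A. Reformer: The efficient transformer. ICLR, 2020.

Li, Z., et al. Fourier neural operator for parametric partial differential equations. ICLR, 2021.

Maass, W. and Orponen, P. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.

Miller, W. Computational complexity and numerical stability. *SIAM Journal on Computing*, 1975.

Morgenstern, J. Note on a lower bound on the linear complexity of the fast Fourier transform. *Journal of the ACM*, 1973.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

Saha, B., Xu, Y., Ye, C., and Yu, H. On the computational hardness of transformers. arXiv:2603.11332, 2026.

Sahiner, A., Ergen, T., Ozturkler, B., Pauly, J., Mardani, M., and Pilanci, M. Unraveling attention via convex duality. ICML, 2022.

Sanford, C., Hsu, D., and Telgarsky, M. Transformers, parallel computation, and logarithmic depth. ICML, 2024.

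Tolstikhin, I., et al. MLP-Mixer: An all-MLP architecture for vision. NeurIPS, 2021.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Vardi, G., Reichman, D., Pitassi, T., and Shamir, O. Size and depth separation in approximating benign functions with neural networks. COLT, 2021.

# Appendix

## A. Proofs

### A.1. Preliminaries

The lower bound has three steps:

1. Bound the correlation of any network with a well-spread test function (Lemma A.1).
2. Remove the softmax denominator (Lemma A.2).
3. Show that the high-degree part of attention is such a test function (Lemma A.3).

We use the following known results. Here $\mathbf x,\mathbf x'$ are independent standard Gaussian vectors.

- **Stein's identity.** For Lipschitz $F$, $\mathbb E[x_jF(\mathbf x)]=\mathbb E\,\partial_jF(\mathbf x)$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). For a polynomial $F$ of degree at most $m$ and $p\ge2$, $\|F(\mathbf x)\|_{L^p}\le(p-1)^{m/2}\|F(\mathbf x)\|_{L^2}$.
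- **Maurey–Pisier inequality** (Pisier, 1986). For Lipschitz $F$ and $r\ge1$, $\mathbb E|F(\mathbf x)-F(\mathbf x')|^r\le(\pi/2)^r\,\mathbb E|\langle\nabla F(\mathbf x),\mathbf x'\rangle|^r$.
- **Matrix Chernoff bound** (Tropp, 2012). Let $\mathbf A_j$ be independent positive semidefinite $n\times n$ matrices with $\|\mathbf A_j\|\le B$ and $\|\sum_j\mathbb E\mathbf A_j\|\le\mu$. For $x\ge2e\mu$, $\Pr[\|\sum_j\mathbf A_j\|\ge x]\le n2^{-x/B}$.
- **Density** (Hornik, 1991). One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure. The activation $(x)_+-(x-1)_+$ gives the same for ReLU networks under the Gaussian measure.

The first lemma plays the role of the dual constraint of Sahiner et al. (2022), at arbitrary depth. Its proof resamples one input, as in the Efron–Stein inequality, and converts derivatives into martingale increments, as in the Clark–Ocone formula.

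**Lemma A.1.** *Let $4\le p\le\log s$. Let $\psi:\mathbb R^d\to\mathbb R^s$ satisfy, for standard Gaussian $\mathbf q$,*

$$
\mathbb E\,\psi(\mathbf q)=0,\qquad\|\langle\mathbf u,\psi(\mathbf q)\rangle\|_{L^p}\le\theta\|\mathbf u\|_2\quad\text{for all }\mathbf u\in\mathbb R^s.
$$

*Let $\mathbf G$ have rows $\mathbf G_i:=\mathbf V^\top\psi(\mathbf q_i)$. Every network with sensitivity $\kappa$ and square-integrable output satisfies*

$$
\langle\mathbf f,\mathbf G\rangle_{\rm av}\le7\theta\,(sN)^{1/p}\kappa^2\sqrt{\frac M{sc}}\;\big\|\mathbf f-\mathbb E[\mathbf f\mid\mathbf Q,\mathbf V]\big\|_{\rm av}.
$$

*Proof.* Fix $i$, and use a bar for quantities computed after resampling $\mathbf q_i$. For fixed queries, every quantity in the network is Lipschitz in $\mathbf V$ and the noise, with a constant independent of the queries. Each $\sigma_a$ is differentiable outside a countable set, which $z_a+\xi_a$ and $\bar z_a+\xi_a$ avoid almost surely. Hence the chain rule holds almost surely in both runs. Put

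$$
D_a:=\sigma_a'(z_a+\xi_a),\qquad\bar D_a:=\sigma_a'(\bar z_a+\xi_a).
$$

*Comparing the two runs.* For a scalar $F$, let $\nabla_\psi F:=(\nabla_{\mathbf V}F)^\top\psi(\mathbf q_i)\in\mathbb R^c$. The pair $(\bar{\mathbf f}_i,\mathbf V)$ is independent of $\mathbf q_i$, so $\mathbb E\langle\bar{\mathbf f}_i,\mathbf G_i\rangle=0$. Stein's identity in $\mathbf V$ gives

$$
\mathbb E\langle\mathbf f_i,\mathbf G_i\rangle=\sum_{e=1}^c\mathbb E\big[\nabla_\psi(f_{ie}-\bar f_{ie})\big]_e. \tag{5}
$$

Define vectors in $\mathbb R^c$ by

$$
\mathbf g_{a,u}:=\nabla_\psi\bar L_{a,u},\qquad\boldsymbol\delta_a:=\nabla_\psi(h_a-\bar h_a),\qquad\boldsymbol\phi_a:=D_a\mathbf g_{a,J_a}-\bar D_a\mathbf g_{a,\bar J_a}.
$$

Let $W_{ab}$ be the coefficient of $h_b$ in $L_{a,J_a}$. Then $\nabla_\psi L_{a,J_a}=\mathbf g_{a,J_a}+\sum_{b<a}W_{ab}\boldsymbol\delta_b$, and so

$$
\boldsymbol\delta_a=D_a\sum_{b<a}W_{ab}\boldsymbol\delta_b+\boldsymbol\phi_a.
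$$

The derivatives $\partial h_a/\partial\zeta_{a_0}$ solve the same triangular system, with source $\mathbf 1\{a=a_0\}$ in place of $\boldsymbol\phi_a$. By linearity, $\boldsymbol\delta_a=\sum_b(\partial h_a/\partial\zeta_b)\boldsymbol\phi_b$. The output is linear in the neurons, so (5) becomes

$$
\mathbb E\langle\mathbf f_i,\mathbf G_i\rangle=\sum_{a=1}^M\mathbb E\Big\langle\frac{\partial\mathbf f_i}{\partial\zeta_a},\boldsymbol\phi_a\Big\rangle. \tag{6}
$$

With $g^*_{ia}:=\max_u\|\mathbf g_{a,u}\|_2$ and $|D_a|\le2$, we also have

$$
\|\boldsymbol\phi_a\|_2\le g^*_{ia}\big(|D_a-\bar D_a|+4\cdot\mathbf 1\{J_a\ne\bar J_a\}\big). \tag{7}
$$

*Using the noise after the activation.* Let $\mathcal F_a$ be generated by $\mathbf Q$, $\bar{\mathbf q}_i$, $\mathbf V$ and $(\xi_b,\zeta_b)_{b\le a}$. Put $\mathbf m_{ia}:=\mathbb E[\mathbf f_i\mid\mathcal F_a]-\mathbb E[\mathbf f_i\mid\mathcal F_{a-1}]$. The vector $\boldsymbol\phi_a$ is determined by $\mathcal F_{a-1}$ and $\xi_a$. Integration by parts against the density of $\zeta_a$ gives

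$$
\mathbb E\Big\langle\frac{\partial\mathbf f_i}{\partial\zeta_a},\boldsymbol\phi_a\Big\rangle
=\mathbb E\big[\operatorname{sign}(\zeta_a)\langle\mathbf f_i,\boldsymbol\phi_a\rangle\big]
=\mathbb E\big[\operatorname{sign}(\zeta_a)\langle\mathbf m_{ia},\boldsymbol\phi_a\rangle\big]. \tag{8}
$$

For the second equality, condition on $\mathcal F_a$ and use that $\operatorname{sign}(\zeta_a)$ is centered and independent of $(\mathcal F_{a-1},\xi_a)$.

*Using the noise before the activation.* The original run depends on $(\xi_a,\zeta_a)$ only through $h_a$. Thus $\mathbf m_{ia}$ is determined by $\mathcal F_{a-1}$ and $h_a$. Given these, $\xi_a$ has density proportional to

$$
\exp\big(-|x|-|h_a-\sigma_a(z_a+x)|\big).
$$

The logarithm of this density is 3-Lipschitz. Since $\int e^{-3|x|}dx=2/3$, the density is at most $3/2$. The total variation bound gives $\int|\sigma_a'(z+x)-\sigma_a'(\bar z+x)|\,dx\le2|z-\bar z|$. Hence

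$$
\mathbb E\big[|D_a-\bar D_a|\ \big|\ \mathcal F_{a-1},h_a\big]\le3|z_a-\bar z_a|.
$$

Put $\Delta_{ia}:=3|z_a-\bar z_a|+4\cdot\mathbf 1\{J_a\ne\bar J_a\}$. Both $\Delta_{ia}$ and $g^*_{ia}$ are $\mathcal F_{a-1}$-measurable. Combining the last bound with (6)–(8),

$$
\mathbb E\langle\mathbf f_i,\mathbf G_i\rangle\le\sum_a\mathbb E\big[\|\mathbf m_{ia}\|_2\,\Delta_{ia}\,g^*_{ia}\big]. \tag{9}
$$

*Bounding the three factors.* For a fixed $\mathbf U\in\mathbb R^{s\times c}$ with columns $\mathbf U_e$, Minkowski's inequality gives

$$
\big\|\,\|\mathbf U^\top\psi\|_2\big\|_{L^p}^2\le\sum_e\|\langle\mathbf U_e,\psi\rangle\|_{L^p}^2\le\theta^2\|\mathbf U\|_F^2.
$$

The matrix $\nabla_{\mathbf V}\bar L_{a,u}$ is independent of $\mathbf q_i$. By (S1), $\mathbb E\|\mathbf g_{a,u}\|_2^p\le(\theta\kappa)^p$, and therefore $\|g^*_{ia}\|_{L^p}\le N^{1/p}\theta\kappa$.

Define $r\in(2,4]$ by $1/r+1/p=1/2$. By Hölder's inequality, (S2) holds for this $r$ as well. Together with (S3), it gives $(\sum_i\mathbb E\Delta_{ia}^r)^{1/r}\le3\kappa+4\kappa^{2/r}\le7\kappa$. Consequently,

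$$
\sum_i\|\Delta_{ia}\|_{L^r}^2\le s^{1-2/r}(7\kappa)^2=s^{2/p}(7\kappa)^2.
$$

Finally, martingale increments are orthogonal, so

$$
\sum_{i,a}\mathbb E\|\mathbf m_{ia}\|_2^2=sc\,\big\|\mathbf f-\mathbb E[\mathbf f\mid\mathbf Q,\mathbf V]\big\|_{\rm av}^2.
$$

Apply Hölder's inequality with exponents $(2,r,p)$ to each term of (9). Then sum over $i$, apply Cauchy–Schwarz over the pairs $(i,a)$, and divide by $sc$. ∎

We now turn to attention itself. By (2), we have $e^{\lambda}=s^{o(1)}$, $\lambda^2/d=o(1)$ and $\lambda\sqrt{\log s/d}=o(1)$.

Call $\mathbf x\in\mathbb R^d$ *typical* if $\big|\|\mathbf x\|_2^2/d-1\big|\le5\sqrt{\log s/d}$. By the chi-square tail bound, a standard Gaussian vector is typical except with probability $O(s^{-3})$. So all keys are typical with probability $1-o(1)$. Define

$$
w_j(\mathbf q):=\exp\big(\sqrt{\lambda/d}\,\langle\mathbf q,\mathbf k_j\rangle-\lambda\big),\qquad
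\nu_j:=\exp\big(\tfrac\lambda2(\|\mathbf k_j\|_2^2/d-1)\big).
$$

Then $\mathbb E_{\mathbf q}w_j^2=\nu_j^4$, and $\nu_j=1+o(1)$ uniformly over typical keys. Moreover, $\mathbb E\nu_j^4=e^{-2\lambda}(1-4\lambda/d)^{-d/2}=1+o(1)$.

**Lemma A.2.** *Let $\mathbf Y^0$ have rows $s^{-1/2}\sum_jw_j(\mathbf q_i)\mathbf V_j$, where $\mathbf V_j$ is row $j$ of $\mathbf V$. With probability $1-o(1)$ over $\mathbf K$, we have $\|\mathbf Y^0\|_{\rm av}=1+o(1)$ and $\|\mathbf Y-\mathbf Y^0\|_{\rm av}=o(1)$.*

*Proof.* The first claim follows from $\|\mathbf Y^0\|_{\rm av}^2=s^{-1}\sum_j\nu_j^4$.

Put $Z:=e^{\lambda/2}s^{-1}\sum_jw_j$ and $H:=s^{-1}\sum_jw_j^2$. Then $\mathbf Y_i=\mathbf Y^0_i/Z(\mathbf q_i)$, so

$$
\|\mathbf Y-\mathbf Y^0\|_{\rm av}^2=\mathbb E_{\mathbf q}\big[H(1/Z-1)^2\big].
$$

By Markov's inequality, it suffices to show that this is $o(1)$ after averaging over $\mathbf K$ too.

Given a typical $\mathbf q$, the logits are independent centered Gaussians of variance $\lambda+o(1)$. Hence $\mathbb E[Z\mid\mathbf q]=1+o(1)$, and the conditional fourth central moment of $Z$ is at most $s^{-2+o(1)}$. Let $\mathcal E$ be the event that $\mathbf q$ is typical and $|Z-\mathbb E[Z\mid\mathbf q]|\le s^{-1/8}$. Then $\Pr[\mathcal E^c]\le s^{-3/2+o(1)}$.

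On $\mathcal E$ we have $(1/Z-1)^2=o(1)$. Since $\mathbb EH=1+o(1)$, this event contributes $o(1)$.

On $\mathcal E^c$ we use $H(1/Z-1)^2\le H/Z^2+H\le s+H$. Also $\mathbb EH^2\le\mathbb Ew_1^4=e^{-4\lambda}(1-16\lambda/d)^{-d/2}=s^{o(1)}$. The contribution is thus at most $s\Pr[\mathcal E^c]+(\mathbb EH^2\Pr[\mathcal E^c])^{1/2}=o(1)$. ∎

For $S\subseteq[d]$, write $\mathbf q^S:=\prod_{l\in S}q_l$ and $\gamma_S:=e^{-\lambda/2}(\lambda/d)^{|S|/2}$. The monomials $\mathbf q^S$ are orthonormal. For integers $0\le t_0\le m$, define

$$
P_j(\mathbf q):=\sum_{t_0\le|S|\le m}\gamma_S\,\mathbf k_j^S\,\mathbf q^S,\qquad\rho:=\frac1s\sum_j\mathbb E_{\mathbf q}P_j^2. \tag{10}
$$

A Gaussian shift gives $\mathbb E_{\mathbf q}[w_j\mathbf q^S]=\nu_j\gamma_S\mathbf k_j^S$. Thus $\nu_jP_j$ is an orthogonal projection of $w_j$, and

$$
\mathbb E_{\mathbf q}[w_jP_j]=\nu_j\,\mathbb E_{\mathbf q}P_j^2,\qquad\mathbb E_{\mathbf q}P_j^2\le\nu_j^2. \tag{11}
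$$

**Lemma A.3.** *Let $m=O(\log s/\log d)$. With probability $1-o(1)$ over $\mathbf K$, we have $\rho=\Pr[t_0\le\mathsf P\le m]+o(1)$ and*

$$
\mathbb E_{\mathbf q}\Big(\sum_ju_jP_j\Big)^2\le O\Big(\frac{s}{\binom d{t_0}}+\log s\Big)\|\mathbf u\|_2^2\quad\text{for all }\mathbf u\in\mathbb R^s.
$$

*Proof.* Let $\mathbf x_j:=(\gamma_S\mathbf k_j^S)_S$ be the coefficient vector of $P_j$. These vectors are independent, and their dimension is $n\le(d+1)^m=s^{O(1)}$. Since $m^2/d=o(1)$,

$$
\mathbb E\|\mathbf x_j\|_2^2=\sum_{r=t_0}^m\Pr[\mathsf P=r]\prod_{l=0}^{r-1}(1-l/d)=\Pr[t_0\le\mathsf P\le m]+o(1).
$$

By (11), $\mathbb E\|\mathbf x_j\|_2^4\le\mathbb E\nu_j^4=O(1)$. Chebyshev's inequality proves the first claim.

The left side of the second claim is $\|\sum_ju_j\mathbf x_j\|_2^2\le\|\sum_j\mathbf x_j\mathbf x_j^\top\|\,\|\mathbf u\|_2^2$. The matrix $\mathbb E\,\mathbf x_j\mathbf x_j^\top$ is diagonal. Since $m\le d/2$, its entry at a set $S$ of size $r$ satisfies

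$$
\gamma_S^2=\Pr[\mathsf P=r]\,\frac{r!}{d^r}\le\binom dr^{-1}\le\binom d{t_0}^{-1}.
$$

Apply the matrix Chernoff bound to $\mathbf x_j\mathbf x_j^\top\mathbf 1\{\mathbf k_j\text{ typical}\}$, with $B=2$, $\mu=s/\binom d{t_0}$ and $x=2e\mu+2\log_2(ns)$. The failure probability is at most $1/s$. ∎

### A.2. Proof of Lemma 2.1

Conditions (S1) and (S3) are immediate. Let $x$ be a standard Gaussian scalar. The Maurey–Pisier inequality in the variable $\mathbf q_i$ gives, for $r=2,4$,

$$
\sum_i\mathbb E|z_a-z_a^{(i)}|^r\le(\pi/2)^r\,\mathbb E|x|^r\;\mathbb E\sum_i\|\nabla_{\mathbf q_i}z_a\|_2^r\le(3\Lambda)^r.
$$

The last step uses $\sum_i\|\nabla_{\mathbf q_i}z_a\|_2^2\le\Lambda^2$ and $(\pi/2)3^{1/4}<3$. ∎

### A.3. Proof of Theorem 3.1

Let $m:=\lceil2\lambda/\eta\rceil=O(\log s/\log d)$. Markov's inequality gives $\Pr[\mathsf P>m]\le\eta/2$. Hence $\Pr[t\le\mathsf P\le m]\ge\varepsilon^2+\eta/2$, and in particular $t\le m$.

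Use (10) with $t_0=t$, and fix typical keys for which Lemmas A.2 and A.3 hold. Put

$$
\psi:=s^{-1/2}(P_1,\dots,P_s),\qquad R:=\min\Big\{s,\binom dt\Big\}.
$$

Since $t\ge1$, $\psi$ is centered. By Lemma A.3 and hypercontractivity, it satisfies the hypothesis of Lemma A.1 with

$$
\theta^2=O\big(p^m\log s/R\big).
$$

For the corresponding $\mathbf G$, we have $\|\mathbf G\|_{\rm av}^2=\rho$. By (11), $\langle\mathbf Y^0,\mathbf G\rangle_{\rm av}=\rho+o(1)$. If $\mathbf f$ has error at most $\varepsilon$, then Lemma A.2 and Cauchy–Schwarz give

$$
\langle\mathbf f,\mathbf G\rangle_{\rm av}\ge\rho-\varepsilon\sqrt\rho-o(1)\ge\frac{\rho-\varepsilon^2}2-o(1)\ge\frac\eta5
$$

for large $s$. Since $\mathbf Y$ is a function of $(\mathbf Q,\mathbf V)$, we also have $\|\mathbf f-\mathbb E[\mathbf f\mid\mathbf Q,\mathbf V]\|_{\rm av}\le\varepsilon\le1$. Lemma A.1 now yields

$$
M\kappa^4\ge\Omega\Big(\frac{sc\,R}{p^m\,(sN)^{2/p}\log s}\Big).
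$$

In general, take $p=\log\log s$. Since $m=O(\log s/\log\log s)$, the denominator is $s^{o(1)}$. If $\lambda$ is bounded then so is $m$, and $p=\log s$ makes the denominator $(\log s)^{O(1)}$. ∎

### A.4. Proof of Corollaries 3.2 and 4.1

For Corollary 3.2(a), take $t=\lceil2\log s/\log d\rceil\le3\log s/\log d$. For large $s$ we have $t\le\sqrt d$, so $\binom dt\ge(d/t)^t\ge d^{t/2}\ge s$. Since $\lambda\ge2t$, Chebyshev's inequality gives $\Pr[\mathsf P<t]\le4/\lambda\le(1-\varepsilon^2)/2$. Apply Theorem 3.1 with $\eta=(1-\varepsilon^2)/2$.

For (b), take $t=\lceil1/\alpha\rceil$, so that $\binom dt=\Omega(s)$. Apply the theorem with $\varepsilon_\alpha^2=\eta=\Pr[\mathsf P\ge t]/2$.

For Corollary 4.1, fixing $\mathbf K$ and rescaling the noise puts the network in the form (3), with $N=1$ and $M\le sLw$. Lemma 2.1 gives $\kappa=s^{o(1)}$, and Corollary 3.2(a) applies. ∎

### A.5. Proof of Theorem 4.2

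The lower bound is Theorem 3.1. For the upper bound, fix $\delta>0$ with $\delta+\Pr[\mathsf P>t]^{1/2}<\varepsilon$.

*A noisy product.* Let $(\mathbf x,z)$ be standard Gaussian in a fixed dimension, and let $F(\mathbf x)$ be square-integrable. Choose a one-hidden-layer ReLU network $g$ within $\delta/2$ of $F(\mathbf x)z$ in $L^2$. Multiply its hidden weights and biases by a large constant, and divide its output weights by the same constant. With unit noise, its error is then at most $\delta$.

Now form $(g(\mathbf x,z)-g(\mathbf x,-z))/2$, with independent noise in the two copies. This network has constant size and constant weights. Its error is at most $\delta$ in $L^2$, and has conditional mean zero given $\mathbf x$.

*Sums of products.* Consider a target with entries

$$
\widehat Y_{ie}=\sum_{\alpha=1}^n\gamma_\alpha\,F_\alpha(\boldsymbol\Pi_\alpha\mathbf q_i)\,\langle\mathbf o_\alpha,\mathbf V_{\cdot e}\rangle. \tag{12}
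$$

Assume that $\sum_\alpha\gamma_\alpha^2\le1$, the vectors $\mathbf o_\alpha$ are orthonormal, each $\boldsymbol\Pi_\alpha$ has orthonormal rows, and the $F_\alpha$ come from a fixed finite list. Replace each product by the network above. Given $\mathbf Q$, the errors for different $\alpha$ are independent and centered, so the total error is at most $\delta$. The resulting network has $O(scn)$ neurons, and $\kappa=O(1)$ by Lemma 2.1.

It remains to approximate $\mathbf Y^0$ by a target of the form (12).

*Direct evaluation.* Index the terms by $j\in[s]$. Let $\mathbf o_j$ be the $j$-th coordinate vector, $\gamma_j=s^{-1/2}$, $\boldsymbol\Pi_j=\mathbf k_j^\top/\|\mathbf k_j\|_2$ and $F_j(x)=e^{\sqrt\lambda x-\lambda}$. For typical keys, $\|\widehat{\mathbf Y}-\mathbf Y^0\|_{\rm av}=o(1)$. This gives error at most $\varepsilon$ with $O(cs^2)$ neurons.

*Linear attention.* Index the terms by the $n=\Theta(d^t)$ sets $S$ with $|S|\le t$. If $n>s/\log s$, direct evaluation already meets the claimed bound. So assume $n\le s/\log s$.

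Define $\mathbf X\in\mathbb R^{s\times n}$ by $X_{jS}:=\mathbf k_j^S/\sqrt s$, with columns $\mathbf X_S$. Use (10) with $t_0=0$ and $m=t$. By (11) and Lemma A.3, the matrix with entries $\sum_S\gamma_S\mathbf q_i^S\langle\mathbf X_S,\mathbf V_{\cdot e}\rangle$ has squared distance from $\mathbf Y^0$ equal to

$$
\frac1s\sum_j\mathbb E_{\mathbf q}(w_j-P_j)^2=1-\rho+o(1)=\Pr[\mathsf P>t]+o(1).
$$

Write $\mathbf X=\mathbf O(\mathbf X^\top\mathbf X)^{1/2}$, where $\mathbf O$ has orthonormal columns $\mathbf o_S$. Since $\sum_S\gamma_S^2\le1$, replacing each $\mathbf X_S$ by $\mathbf o_S$ gives a target of the form (12). As $|\sqrt x-1|\le|x-1|$ for $x\ge0$, the squared size of the change is

$$
\sum_S\gamma_S^2\|\mathbf X_S-\mathbf o_S\|_2^2\le\sum_S\gamma_S^2\big\|(\mathbf X^\top\mathbf X-\mathbf I)_{\cdot S}\big\|_2^2.
$$

Each entry of $\mathbf X^\top\mathbf X-\mathbf I$ is centered, with variance at most $3^t/s$. The right side therefore has expectation at most $3^tn/s=o(1)$. Markov's inequality, Lemma A.2 and the choice of $\delta$ complete the proof. ∎

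## B. Additional Theoretical Results

A network is *noiseless* if all $\xi_a$ and $\zeta_a$ in (3) are set to zero.

### B.1. Smooth Networks without Noise

For smooth activations, tolerance to noise can be replaced by a bound on the backpropagated gradients. Define

$$
\Gamma:=\sum_a\|\partial\mathbf f/\partial\zeta_a\|_{\rm av}^2,
$$

with the derivatives evaluated at zero noise.

**Theorem B.1.** *For noiseless networks in which every $\sigma_a'$ is 1-Lipschitz, Theorem 3.1 holds with $M\kappa^4\Gamma$ in place of $M\kappa^4$.*

*Proof.* Equations (6) and (7) remain valid, and now $|D_a-\bar D_a|\le|z_a-\bar z_a|$ pointwise. Hence (9) holds with $\partial\mathbf f_i/\partial\zeta_a$ in place of $\mathbf m_{ia}$. The rest of the proof of Lemma A.1 gives its conclusion with $\sqrt\Gamma$ as the last factor. The argument of Section A.3 then applies. ∎

### B.2. Exact Computation

**Theorem B.2.** *Let $s\ge2$, $d\ge1$ and $\lambda>0$ be arbitrary. For almost every $\mathbf K$, every noiseless network with error zero has $M\ge s(s-1)$, whatever its sensitivity.*

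*Proof.* Fix $\mathbf Q$. For almost every $\mathbf V$ there are scalars $D_a$ with $\nabla_{\mathbf V}h_a=D_a\nabla_{\mathbf V}z_a$. This includes the set where $z_a$ equals one of the countably many kinks of $\sigma_a$, since both gradients vanish almost everywhere on it.

The Jacobian of the first output column with respect to the first value column is therefore $\Phi_J(D_1,\dots,D_M)$. Here $\Phi_J$ is a matrix of polynomials that depends only on the address pattern $J=(J_a)_a$. Zero error implies that, for almost every $\mathbf Q$, some $J$ and $D$ satisfy

$$
\frac{\Phi_J(D)[i,j]}{\Phi_J(D)[i,s]}=\exp\big(\sqrt{\lambda/d}\,\langle\mathbf q_i,\mathbf k_j-\mathbf k_s\rangle\big)\qquad(i\le s,\ j<s).
$$

Suppose that $M<s(s-1)$. For each of the finitely many patterns that occur, the $s(s-1)$ rational functions on the left depend on $M$ variables, so they satisfy a nonzero polynomial relation. The product of these polynomials vanishes on the exponentials on the right for almost every $\mathbf Q$, and hence for every $\mathbf Q$.

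For almost every $\mathbf K$, the vectors $\mathbf k_j-\mathbf k_s$ with $j<s$ are linearly independent over the rationals. Distinct monomials then become exponentials of distinct linear forms in $\mathbf Q$. Such exponentials are linearly independent, which is a contradiction. ∎
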